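# Global Free Flight Optimization with a Well-Conditioned Optimum: Polynomially Many Local Solves in the Plane, NP-Hardness in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid algorithm of Borndörfer, Danecker, and Weiser solves the planar Free Flight Trajectory Optimization Problem globally if the minimizer satisfies a second order condition, but it may refine exponentially many paths. We replace this exponential factor by a polynomial one and also allow time-dependent winds. Let the wind be of class $C^3$ with bounded derivatives and uniformly slower than the aircraft. Let $\kappa$ be a given bound on the scaled flight distance, the inverse coercivity constant, and the sensitivity to delays of one global minimizer. Our deterministic algorithm finds an $\varepsilon$-optimal route by solving $\kappa^{O(1)}\log(1/\varepsilon)$ local problems on short arcs. It needs neither uniqueness of the optimum nor a gap to the second best route. For analytic winds that can be evaluated efficiently, the running time is polynomial in $\kappa$ and $\log(1/\varepsilon)$. In three dimensions, such a bound would imply P = NP.

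**Keywords and phrases** flight planning, Zermelo navigation, global optimization, shortest path, adaptive graphs, computational complexity

## 1 Introduction

The Free Flight Trajectory Optimization Problem asks for the fastest route between two points for an aircraft that flies at constant airspeed through a wind field [16]. Discrete methods search globally but converge slowly: a uniformly dense graph needs $O(\varepsilon^{-3})$ operations to reach an error $\varepsilon$ in the flight time [3, 5]. Continuous methods converge quickly, but only locally [6].

Borndörfer, Danecker, and Weiser [4] combined the two approaches. For a stationary wind and a global minimizer with coercive second variation, they choose a graph that does not depend on $\varepsilon$, enumerate its nearly shortest paths, and refine each of them. This yields an $\varepsilon$-optimal route in finite time, at a cost of order $\varepsilon^{-1/2}$ per path. As they point out, the number of paths can be exponential in the number of vortices. The reason is that routes which pass the vortices on different sides can be almost tied.

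Other methods do not resolve such ties at a low cost. The eikonal approach of [7] is of first order and identifies the optimal route for destinations outside a trust region around the cut locus. Multilevel fast marching [1] refines a neighborhood of all nearly optimal routes. Under additional assumptions, it needs about $\varepsilon^{-3/2}$ operations in typical smooth planar cases. Among polyhedral obstacles in space, high precision is NP-hard [9], and the precision-sensitive algorithm of [15] depends on the gap to the second best path. A running time polynomial in the input size and the number of digits is known for planar weighted polygons [14], where optimal routes are piecewise straight.

We show that, in the plane, global optimization costs only a polynomial factor more than local optimization on short arcs (Theorem 5). The factor is polynomial in a condition number $\kappa$ of a single global minimizer. For stationary winds, $\kappa$ is determined by the scaled distance and the coercivity constant, which also govern the graph size in [4]. Competing routes may be tied, degenerate, or form continua. The total cost is $\kappa^{O(1)}\varepsilon^{-1/k}$ for $C^k$ winds with $k\ge3$. It is polynomial in $\kappa$ and $\log(1/\varepsilon)$ for efficiently computable analytic winds. The latter bound does not extend to three dimensions unless P = NP (Theorem 10).

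The algorithm works on a sequence of graphs of bounded size and increasing resolution. It sorts nearly optimal paths into polynomially many types according to how they wind around pairs of lattice points. For each type, it keeps only a few extreme vertices. If all of these missed the minimizer, the lower envelope of the corresponding paths would be a nearly optimal route that violates the second order condition.

Several ingredients are borrowed. Refinement around nearly optimal routes is the principle of [1], and graph search with winding numbers appears in [2]. The use of envelopes is inspired by the lattice structure of planar flows [12]. Lemma 7 is a rough version of the argument behind Mather's graph theorem [13]. The hardness proof follows [9] in encoding choices by exponentially many nearly tied routes.

## 2 The Free Flight Trajectory Optimization Problem

### 2.1 Continuous Point of View: Condition Number and Excess

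Let the airspeed be $1$. Let $w(x,t)\in\mathbb R^2$ be a $C^3$ wind on $\mathbb R^2\times\mathbb R$ with $\|w\|\le c_0<1$ and bounded derivatives of orders one to three. We choose the units of length and time so that these derivatives are bounded by $1$ and the distance $K$ from the origin $x_O=0$ to the destination $x_D$ is at least $1$. The letters $c,C$ denote positive constants that depend only on $c_0$.

A *route* is a Lipschitz curve $\sigma$. A *clock* along it is a solution of

$$t'=f(t,\sigma,\sigma'),\qquad f(t,x,p)=\frac{-p^Tw+\sqrt{(p^Tw)^2+(1-\|w\|^2)\|p\|^2}}{1-\|w\|^2}.\tag{1}$$

We have $\|p\|/2\le f\le C\|p\|$. Clocks cannot cross, so an earlier departure on a given route means an earlier arrival. For a route from $x_O$ to $x_D$, let $T(\sigma)$ be the arrival time for departure at time $0$. Let $\alpha(p,q,t)$ be the earliest arrival at $q$ when leaving $p$ at time $t$, and put

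$$u(q)=\alpha(x_O,q,0),\qquad T^\star=u(x_D).$$

The function $u$ is $C$-Lipschitz.

By Filippov's theorem and the maximum principle [10], optimal routes exist and satisfy Zermelo's equations

$$\dot x=a+w,\qquad \dot a=-(I-aa^T)w_x^Ta,\qquad\|a\|=1.\tag{2}$$

Their curvature is therefore at most $C$. Each subarc is optimal for its departure time, so it is at most $C$ times as long as its chord.

Let $\xi:[0,L]\to\mathbb R^2$ be a global minimizer, parametrized by arc length, with clock $t^\star=u\circ\xi$. Then $K\le L\le CK$. A *variation* is a Lipschitz field $\zeta$ with $\zeta(0)=\zeta(L)=0$. It is *normal* if $\zeta\perp\xi'$. To first order, a delay at $s$ is multiplied on the way to $s'$ by

$$A(s,s')=\exp\int_s^{s'}f_t(t^\star,\xi,\xi').$$

▶ **Definition 1.** *The minimizer $\xi$ is $\kappa$-conditioned if $K\le\kappa$, if $A(s,s')\le\kappa$ for all $s,s'\in[0,L]$ in either order, and if*

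$$T''(\xi)[\zeta]^2\ge\kappa^{-1}\|\zeta\|_{H^1(0,L)}^2\quad\text{for all normal variations }\zeta.\tag{3}$$

For stationary winds, $A=1$, and (3) follows from the second order condition (14) of [4]. That condition requires $H^1(0,1)$-coercivity, with a constant $\underline{\mathcal B}$, on the variations for which $\xi'^T\zeta'$ is constant. Every normal variation can be brought into this form by adding a tangential one. This leaves $T''$ unchanged, because $\xi$ is critical and $T$ is invariant under reparametrization. The normal projection is bounded in $H^1$, and rescaling the interval loses at most a factor $L$. Hence $\kappa=CK\max(1,1/\underline{\mathcal B})$ is admissible. We require the derivative bounds everywhere, whereas [4] requires them on an ellipse. We do not need its restriction $c_0<1/\sqrt5$.

From now on, $\kappa$ is an integer that exceeds a sufficiently large constant depending on $c_0$.

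▶ **Lemma 2.** *Let $\xi$ be $\kappa$-conditioned, and let $\zeta$ be a variation with $\|\zeta\|_\infty,\|\zeta'\|_\infty\le\kappa^{-11}$.*

*(a) If $|\theta-t^\star|\le\kappa^{-2}$ on $[0,L]$, then $\exp\int_s^{s'}f_t(\theta,\xi+\zeta,\xi'+\zeta')\in[1/(2\kappa),2\kappa]$ for all $s,s'$. A clock $t$ along $\xi+\zeta$ with $t(0)=0$ satisfies $|t-t^\star|\le\kappa^{-2}$, even if jumps of total size at most $\kappa^{-11}$ are inserted.*

*(b) $T(\xi+\zeta)-T^\star\le\kappa^6\|\zeta\|_{H^1}^2$.*

*(c) If $\zeta$ is normal, then $T(\xi+\zeta)-T^\star\ge\|\zeta\|_\infty^2/(4\kappa)$.*

**Proof.** The exponent in (a) differs from that of $A$ by at most $CL\kappa^{-2}\le\log2$. Put $\tau=t-t^\star$. As long as $|\tau|\le\kappa^{-2}$, we have $\tau'=\lambda\tau+O(\|\zeta\|+\|\zeta'\|)$ between the jumps, where $\lambda$ is a value of $f_t$ as in (a). Variation of constants gives $|\tau|\le C\kappa^{-9}$, so the bound $\kappa^{-2}$ is never reached. This proves (a).

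Without jumps, the same formula shows that $X=(\tau,\zeta,\zeta')$ satisfies $\|X\|_{L^2}\le C\kappa^2\|\zeta\|_{H^1}$ and $\|X\|_\infty\le C\kappa^{-9}$. Expanding (1) at $(t^\star,\xi,\xi')$ gives

$$\tau(s)=\int_0^sA(\cdot,s)\Big(f_x\zeta+f_p\zeta'+\tfrac12f''[X]^2+O(\|X\|^3)\Big).$$

Let $\tau_1$ be the contribution of the first two terms. Then $\tau_1(L)=T'(\xi)[\zeta]=0$ and $\|\tau-\tau_1\|_\infty\le C\kappa^5\|\zeta\|_{H^1}^2$, which proves (b).

Since $\|\zeta\|_{H^1}\le C\kappa^{1/2-11}$, we also have $\|\tau-\tau_1\|_{L^2}\le C\kappa^{-5}\|\zeta\|_{H^1}$. The second variation equals $\int_0^LA(\cdot,L)f''[(\tau_1,\zeta,\zeta')]^2$. Therefore

$$\big|\tau(L)-\tfrac12T''(\xi)[\zeta]^2\big|\le C\kappa^{-2}\|\zeta\|_{H^1}^2 .$$

Now (c) follows from (3) and $\|\zeta\|_\infty\le\|\zeta\|_{H^1}$. ◀

To recombine pieces of routes, we need an additive measure of suboptimality. The *excess* of a route $\sigma$ is

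$$E(\sigma)=\int\mu,\qquad \mu=f(u\circ\sigma,\sigma,\sigma')-(u\circ\sigma)'.$$

The definition of $u$ gives $\mu\ge0$ almost everywhere. Equality holds on optimal routes that leave $x_O$ at time $0$. For a clock $t$ that starts no earlier than $u$, the *delay* $D=t-u\circ\sigma$ is nonnegative and satisfies

$$D'=\mu+\lambda D,\tag{4}$$

where $\lambda$ is the value of $f_t$ at a time between $u\circ\sigma$ and $t$. On routes of length at most $1$, this implies

$$c\,(D_{\rm start}+E(\sigma))\le D_{\rm end}\le C\,(D_{\rm start}+E(\sigma)).\tag{5}$$

### 2.2 Local Point of View: Short Arcs

Put $\ell=\kappa^{-25}$. A *local solve* takes points with $\ell\le\|p-q\|\le4\ell$, a departure time $t$, and a tolerance $\delta$. It returns a number $\tilde\alpha(p,q,t)\le\alpha(p,q,t)+\delta$ and a route from $p$ to $q$ that arrives by time $\tilde\alpha(p,q,t)$. The algorithm accesses the wind only through local solves.

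We call a wind *efficiently analytic* if it extends holomorphically, with norm at most $1$, to arguments whose imaginary parts are less than $1$ in absolute value, and if this extension can be evaluated in time polynomial in the size of the input and the number of requested digits.

▶ **Lemma 3.** *If $w\in C^k$ for a fixed $k\ge3$, with derivatives up to order $k$ bounded by $1$, a local solve takes $\kappa^{O(1)}\delta^{-1/k}$ real operations and evaluations of $w$ and its derivatives. For efficiently analytic winds, it takes time polynomial in the input length and $\log(\kappa/\delta)$.*

**Proof.** Write $v\ne0$ uniquely as $v=s(a+w(p,t))$ with $s>0$ and $\|a\|=1$. Let $\Phi(v)$ be the point reached from $(p,t)$ by following (2) for time $s$ with initial heading $a$. Then $\Phi(v)=p+v+O(\|v\|^2)$ and $\Phi'(v)=I+O(\|v\|)$. Thus $v\mapsto v-\Phi(v)+q$ maps the ball of radius $\ell/2$ around $q-p$ into itself and contracts by a factor $O(\ell)$. An optimal route has duration $O(\ell)$, so its parameter lies in this ball and is the fixed point. We iterate with geometrically decreasing evaluation errors.

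In the $C^k$ case, the Taylor method of order $k-1$ with $m$ steps approximates position and velocity within $O(m^{1-k})$. We remove the endpoint error by a linear correction. Since the first variation vanishes, the resulting piecewise polynomial route loses only $O(m^{2-2k})$ in time. Integrating (1) along it with order $k$ has error $O(m^{-k})$, and we add this error bound to the output. All constants are polynomial in $1/\ell$, and the costs of the iterations form a geometric series.

In the analytic case, the solution of (2) is holomorphic and bounded on a time disc of fixed radius. A Taylor polynomial of degree $O(\log(\kappa/\delta))$ suffices, and it can be computed in polynomial time, cf. [8]. ◀

### 2.3 Discrete Point of View: Tight Paths and Their Types

Put $r=\kappa\ell^2$. The *lattice points* are the points of $r\mathbb Z^2$ in the box $[-\kappa^2,\kappa^2]^2$. The *lattice lines* are the horizontal and vertical lines through them. For a resolution $h\le\ell^3$, define

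$$\delta=h^2,\qquad\eta=\kappa^8h^2/\ell^2,\qquad\Delta=5\kappa\eta.\tag{6}$$

Given a finite set $V$ containing $x_O$ and $x_D$, we connect $p$ to $q$ whenever $\ell\le\|p-q\|\le4\ell$. Dijkstra's algorithm, started from $x_O$ at time $0$ with local solves of tolerance $\delta$, produces labels $U$ with

$$u(q)\le U(q)\le\tilde\alpha(p,q,U(p))\quad\text{for every arc }(p,q).$$

It also provides routes that arrive by the times $U$. Unreachable vertices are discarded.

A vertex $q$ is *certified* if a further run of Dijkstra's algorithm, started from $q$ at time $U(q)-\Delta$, reaches $x_D$ before time $U(x_D)-\eta$. An arc $(p,q)$ is *tight* if $q$ is certified and $\tilde\alpha(p,q,U(p))\le U(q)+\Delta$. A *tight path* leads from $x_O$ to $x_D$ along tight arcs.

For a polygon $\pi$ that avoids a point $g$, let $I_g(\pi)$ be its signed number of crossings with the horizontal half-line to the right of $g$. Vertices at the height of $g$ count as lying below it. For closed polygons, $I_g$ is the winding number.

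▶ **Definition 4.** *Let $g,g'$ be lattice points and $b\in\mathbb Z$. A path has type $(g,g',b)$ if the polygon $\pi$ through its vertices keeps distance at least $r$ from $g$ and $g'$, and $I_g(\pi)-I_{g'}(\pi)=b$.*

The difference $I_g-I_{g'}$ is additive over arcs. The vertices on tight paths of a given type can therefore be found by a forward and a backward search on pairs of a vertex and a counter. We limit the counter to $[-\ell^{-2},\ell^{-2}]$. By Lemma 6 below, this excludes no tight path.

## 3 Global Optimality with Polynomial Overhead

---

**Algorithm 1** Global optimization by refinement at extreme vertices.

**Data:** $x_D$, $\kappa$, $\varepsilon$, and a local solver.

1. Set $h\leftarrow\ell^3$. Let $V$ consist of $x_O$, $x_D$, and the points of $h\mathbb Z^2$ in the box that lie on lattice lines.
2. Compute the labels $U$. If $\eta\le\varepsilon$, return $U(x_D)$ and the associated route.
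3. Determine the tight arcs.
4. For every type $(g,g',b)$ with $|b|\le\ell^{-2}$ and each of the four axis directions $d$, consider the vertices on the half-line $g+\mathbb R_+d$ that lie on a tight path of this type. If there are any, let $v$ be the one nearest to $g$, and mark $(v,d)$.
5. Replace $V$ by $x_O$, $x_D$, and all points $v+jhd/2$, where $(v,d)$ is marked and $j$ is an integer with $|j|\le2\ell^{-3}$. Clear the marks, halve $h$, and go to step 2.

---

▶ **Theorem 5.** *Suppose that the planar problem has a $\kappa$-conditioned global minimizer, and let $0<\varepsilon\le1/2$. Then Algorithm 1 returns a route $\sigma$ with*

$$T^\star\le T(\sigma)\le U(x_D)\le T^\star+\varepsilon .$$

*It uses $\kappa^{O(1)}\log(1/\varepsilon)$ arithmetic operations and local solves, and all tolerances are at least $\varepsilon/\kappa^{O(1)}$. In particular:*

1. *For $C^k$ winds as in Lemma 3, the total cost is $\kappa^{O(1)}\varepsilon^{-1/k}$.*
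2. *For efficiently analytic winds and rational $x_D$, the number of bit operations is polynomial in $\kappa$, $\log(1/\varepsilon)$, and the input length.*

The graphs are small by construction. We have to show that they never lose the minimizer $\xi$.

Choose $0=s_0<\dots<s_n=L$ with $2\ell\le s_{i+1}-s_i\le3\ell$ such that, for $0<i<n$, the *checkpoint* $z_i=\xi(s_i)$ lies on a lattice line $H_i$ whose unit normal has inner product at least $0.7$ with $\xi'(s_i)$ in absolute value. To obtain these points, start with an equidistant partition of spacing about $2.5\ell$ and move each interior point by at most $2r$. This is possible because, on any interval of length $2r$, one coordinate of $\xi$ changes at a rate of at least $0.7$.

We say that $V$ *resolves* $\xi$ if it contains points $\tilde z_i\in H_i$ with $\|\tilde z_i-z_i\|\le h$ for $0<i<n$. This holds after step 1. Let $\pi^\star$ be the path through $\tilde z_0=x_O,\tilde z_1,\dots,\tilde z_n=x_D$.

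In the analysis, we identify a tight arc $(p,q)$ with the exact optimal route that leaves $p$ at time $U(p)$. A tight path then becomes a piecewise smooth route.

▶ **Lemma 6.** *If $V$ resolves $\xi$, then $U(x_D)\le T^\star+\eta$ and $\pi^\star$ is tight. Every tight arc has excess at most $C\Delta$, and every tight path has at most $C\kappa/\ell$ arcs.*

**Proof.** Let $\zeta$ interpolate the values $\tilde z_i-\xi(s_i)$ linearly, so that $\|\zeta\|_\infty\le h$ and $\|\zeta'\|_\infty\le h/\ell$. Follow $\xi+\zeta$ from time $0$, and advance the clock by $\delta$ at each of $s_1,\dots,s_n$. Let $\hat t_i$ be its value after the $i$th jump. Lemma 2(a,b) gives

$$\hat t_n\le T^\star+C\kappa^7h^2/\ell^2+2\kappa n\delta\le T^\star+\eta .$$

Since $\alpha$ is monotone in the departure time, induction yields

$$U(\tilde z_i)\le\tilde\alpha(\tilde z_{i-1},\tilde z_i,U(\tilde z_{i-1}))\le\hat t_i.\tag{7}$$

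This proves the first claim.

Now set the clock back by $\Delta$ at $s_i$. By Lemma 2(a), its final value drops by at least $\Delta/(2\kappa)$ and is thus less than $T^\star-\eta$. The induction behind (7), applied to the run started from $\tilde z_i$, shows that $\tilde z_i$ is certified. Moreover, $u(\tilde z_i)>\hat t_i-\Delta$, since otherwise $x_D$ could be reached before $T^\star$. Hence $\hat t_i<U(\tilde z_i)+\Delta$, and (7) shows that $\pi^\star$ is tight.

If $q$ is any certified vertex, leaving it at time $U(q)-\Delta$ permits arrival before $U(x_D)-\eta\le T^\star$. Thus $u(q)>U(q)-\Delta$. A tight arc $(p,q)$ therefore ends with delay at most $2\Delta$, and (5) bounds its excess by $C\Delta$. It follows that $u(q)-u(p)\ge\ell/2-C\Delta\ge\ell/4$, which bounds the number of arcs. ◀

Let $\nu$ be the left unit normal of $\xi$. The bounds on the curvature and on the lengths of subarcs imply that $\Psi(s,y)=\xi(s)+y\nu(s)$ is an embedding for $|y|\le c$, and that $|y|$ is the distance from $\xi$. We work in the one-sided strip

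$$\Sigma=\Psi([\ell,L-\ell]\times[0,20r])$$

and put $\omega=\kappa^{-11}/2$. In the next three lemmas, $V$ is assumed to resolve $\xi$.

▶ **Lemma 7.** *At each of its points in $\Sigma$, a tight arc moves towards increasing $s$, with $|dy/ds|\le\omega$.*

**Proof.** Let $p=\Psi(s,y)$ be such a point. Let $e=\xi'(s)$, let $e'$ be the unit tangent of the arc at $p$, and put $F=f(u(p),p,\cdot)$. The arc extends from $p$ by length $\ell/2$ in at least one direction.

If it extends forward, let $p_-=\xi(s-\ell/2)$, and let $p_+$ be the point of the arc at length $\ell/2$ after $p$. Otherwise, let $p_-$ be the point of the arc at length $\ell/2$ before $p$, and let $p_+=\xi(s+\ell/2)$. In both cases, $p_+-p_-=\frac\ell2(e+e')+O(r)$.

The minimizer has no excess, the arc has excess at most $C\Delta\le r$, and $|u(p)-u(\xi(s))|\le Cr$. Comparison with the straight flight from $p_-$ to $p_+$ gives

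$$\tfrac\ell2\big(F(e)+F(e')\big)-Cr\le u(p_+)-u(p_-)\le\tfrac\ell2F(e+e')+Cr .$$

By (1), $F$ is the sum of a linear form and an inner product norm that is uniformly equivalent to $\|\cdot\|$. Hence $F(e)+F(e')-F(e+e')\ge c\|e-e'\|^2$. We obtain $\|e-e'\|\le C\sqrt{r/\ell}=C\kappa^{-12}$, which implies the claim. ◀

A tight path can leave the strip, circle an endpoint, and return from the other side. Winding numbers allow us to extract a single graph from it nevertheless.

▶ **Lemma 8.** *Let $\gamma$ be a tight path, and let $W$ be the winding number of the closed curve formed by $\xi$ and the reverse of $\gamma$. Along any curve in the interior of $\Sigma$ on which $dy>\omega|ds|$, the function $W$ drops by one at each crossing with $\gamma$ and is otherwise constant. For each $g\notin\gamma$ in the interior of $\Sigma$, there is an $\omega$-Lipschitz function $y_\gamma:[\ell,L-\ell]\to[0,20r]$ with the following properties.*

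*(a) At interior points of $\Sigma$ off $\gamma$, we have $W>W(g)$ strictly below the graph of $y_\gamma$ and $W\le W(g)$ strictly above it.*

*(b) If $0<y_\gamma(s)<20r$, then $\Psi(s,y_\gamma(s))\in\gamma$.*

**Proof.** By Lemma 7, such a curve can only cross $\gamma$ from its right to its left. It does not meet $\xi$. This proves the first statement.

Let $y_\gamma(s)$ be the supremum of $0$ and all numbers $y'-\omega|s-s'|$, where $\Psi(s',y')$ ranges over the interior points of $\Sigma$ off $\gamma$ with $W>W(g)$. This function is $\omega$-Lipschitz, and none of these points lies strictly above its graph. A point strictly below the graph is joined to one of them by a segment in the $(s,y)$-plane with $dy>\omega|ds|$. This proves (a). Since $W$ is locally constant off $\gamma$, (a) implies (b) for interior $s$. The two endpoints follow by continuity. ◀

The next lemma is the main step of the proof.

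▶ **Lemma 9.** *For every $0<i<n$, step 4 marks a pair $(v,d)$ such that $v\in H_i$, $d$ is parallel to $H_i$, and $\|v-z_i\|\le\ell^{-3}h$.*

**Proof.** *Choice of types.* Let $d$ be the direction of $H_i$ with $d^T\nu(s_i)\ge0.7$, and let $g=z_i+\rho d$ be the lattice point with $10r\le\rho<11r$. Its coordinate $y$ lies in $[6r,11r]$. Choose lattice points $g_1,\dots,g_N$ in the interior of $\Sigma$, also with $y\in[6r,11r]$, such that every $s\in[\ell,L-\ell]$ is within $5r$ of the $s$-coordinate of one of them. We can take $N\le C\kappa/r$.

The polygon $\pi^\star$ follows $\xi$ within distance $C\ell^2+h<r$. It therefore has a type $(g,g_j,b_j)$ for every $j$, and it is tight by Lemma 6. For this type and the direction $-d$, step 4 marks a vertex

$$v_j=z_i+\rho_jd,\qquad -h\le\rho_j<\rho .$$

The lower bound holds because $\tilde z_i$ is a candidate. It remains to show that $\rho_*=\min_j\rho_j$ is at most $\ell^{-3}h$. We may assume $\rho_*>0$.

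*The lower envelope.* Let $\gamma_j$ be a tight path of type $(g,g_j,b_j)$ through $v_j$. Let $W_j$ and $y_j$ be the functions of Lemma 8 for $\gamma_j$ and $g$, and put $y=\min_jy_j$.

The polygons of $\pi^\star$ and $\gamma_j$ have the same type, so the closed polygon they form has equal winding numbers at $g$ and $g_j$. Deforming them into $\xi$ and $\gamma_j$ moves each point by less than $r$ and thus avoids $g$ and $g_j$. Consequently $W_j(g_j)=W_j(g)$. By Lemma 8(a), $g_j$ lies on or above the graph of $y_j$. This gives

$$0\le y\le11r+5\omega r<20r\quad\text{on }[\ell,L-\ell].\tag{8}$$

On the other hand, the segment from $z_i$ to $g$ satisfies $dy>\omega|ds|$ and crosses $\gamma_j$ at $v_j$. So $W_j>W_j(g)$ at all points between $z_i$ and $v_j$ that are off $\gamma_j$. Hence $z_i+\rho_*d$ lies on or below the graph of every $y_j$, and

$$\max y\ge\rho_*/2.\tag{9}$$

*The excess of the envelope.* By (8) and Lemma 8(b), the graph of $y$ is contained in $\xi\cup\gamma_1\cup\dots\cup\gamma_N$. Two Lipschitz curves have the same tangent line at almost every common point. Here their orientations also agree, by Lemma 7. Since $u$ is Lipschitz, the excess per unit length at a point $p$ with unit tangent $e$ equals $f(u(p),p,e)-\partial_eu(p)$, which depends only on $p$ and $e$. As this density is nonnegative, the graph has excess at most $\sum_jE(\gamma_j)$.

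Let $p_0$ and $p_1$ be the endpoints of the graph. We complete it to a route $\sigma$ by adding an optimal route from $x_O$ to $p_0$ and an optimal route from $p_1$ to $x_D$ for departure at time $u(p_1)$. The first addition has no excess. If $p_1\in\xi$, neither has the second. Otherwise, $p_1$ lies on some $\gamma_j$, whose remaining part has length at most $2(T^\star-u(p_1)+E(\gamma_j))\le1$. Applying (5) to this part, and then to the optimal route, bounds the excess of the latter by $CE(\gamma_j)$. Lemma 6 now gives

$$E(\sigma)\le CN\,\frac\kappa\ell\,\Delta\le C\kappa^{10}h^2\ell^{-5}.\tag{10}$$

*Application of coercivity.* The two additions have length $O(\ell)$ and bounded curvature. Their chords make an angle $O(r/\ell)$ with $\xi$. Hence they are graphs over $[0,\ell]$ and $[L-\ell,L]$ with slope $O(r/\ell)\le\omega$. Thus $\sigma=\xi+\zeta$ for a normal variation with $\|\zeta\|_\infty\le Cr$ and $\|\zeta'\|_\infty\le\kappa^{-11}$.

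Both $u\circ\sigma$ and the clock of $\sigma$ stay within $\kappa^{-2}$ of $t^\star$. Equation (4) and Lemma 2(a) therefore yield $T(\sigma)-T^\star\le2\kappa E(\sigma)$. Together with (9), (10), and Lemma 2(c), this gives

$$\frac{\rho_*^2}{16\kappa}\le T(\sigma)-T^\star\le C\kappa^{11}h^2\ell^{-5}.$$

Since $\ell^{-1}=\kappa^{25}$, we conclude that $\rho_*\le\ell^{-3}h$. ◀

**Proof of Theorem 5.** If $V$ resolves $\xi$, Lemma 9 shows that step 5 places a vertex on $H_i$ within $h/2$ of $z_i$ for every $i$. By induction, $V$ resolves $\xi$ in every round. The error bound follows from Lemma 6.

The numbers of initial vertices, of types, and of new vertices per mark are all $\kappa^{O(1)}$, independently of $h$. Each round thus takes $\kappa^{O(1)}$ operations and local solves. Initially $\eta\le1$, and each round divides it by four, so there are $O(\log(1/\varepsilon))$ rounds. The bound on the tolerances follows from (6).

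Claims 1 and 2 follow from Lemma 3. In the first case, the costs of the rounds form a geometric series. In the second, the labels can be rounded upwards to $O(\log(\kappa/\varepsilon))$ bits, and the coordinates of the generated vertices have this length as well. ◀

▶ **Remark.** As in [4], the condition bound is part of the input. If it is unknown, one can run the algorithm with successively doubled values of $\kappa$ and abandon a run when $x_D$ becomes unreachable. The best route found is $\varepsilon$-optimal after the stated amount of work, although this variant has no stopping criterion.

## 4 Hardness in Three Dimensions

The definitions of Section 2.1 and the notion of an efficiently analytic wind apply unchanged in $\mathbb R^3$. There, good conditioning no longer makes the global problem tractable.

▶ **Theorem 10.** *In three dimensions, it is NP-hard to approximate $T^\star$ within $\varepsilon$, where $\kappa$ and $\log(1/\varepsilon)$ are given in unary. This holds for explicitly given, stationary, efficiently analytic winds with $\|w\|\le1/3$ for which every global minimizer is $\kappa$-conditioned.*

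**Proof.** *Construction.* We reduce from Partition [11], which asks whether positive integers $N_1,\dots,N_n$ admit signs $\sigma_i\in\{\pm1\}$ with $\sum\sigma_iN_i=0$. Choose a sufficiently large multiple $\Lambda$ of $8$, linear in the input length, with $\Lambda\ge n$ and $\sum N_i\le2^{\Lambda/8}$. Put $P=10\Lambda$, $K=nP$, and $m_i=(i-\frac12)P$. The $i$th *period* is $[(i-1)P,iP]$. Define

$$\chi(s)=\Lambda\cos^2\frac{\pi s}P,\qquad Y=2\arctan e^{-\chi},\qquad\beta(s)=2^{-\Lambda/4}\sum_iN_ie^{-(s-m_i)^2}.$$

Then $\cos Y=\tanh\chi$, $\sin Y=1/\cosh\chi$, $Y'=-\chi'\sin Y$, and $|\chi'|\le\pi/10$.

In coordinates $(s,y,z)$, let $x_D=(K,0,0)$ and

$$G=\cos y-\cos Y(s),\qquad b=(-\chi'(s)\sin y,\ \beta(s)\sin y),\qquad w=(-G^2/50,\ b).$$

We have $\|w\|\le1/3$. The wind is holomorphic and uniformly bounded for imaginary parts of size at most $1$, because $|\operatorname{Im}\chi|\le1/2$ there. A fixed change of units therefore gives the required normalization. It affects the following estimates only by constant factors.

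Along a graph $(s,y(s),z(s))$, put $\rho=(y',z')-b$. The integrand $f$ solves $(1+fG^2/50)^2+\|\rho-(f-1)b\|^2=f^2$. It is a smooth function of $(G,\rho,b)$ with

$$f=1+G^2/50+\|\rho\|^2/2+O(\|(G,\rho)\|^3).\tag{11}$$

For a sign vector, let $\sigma(s)=\sigma_i$ on the $i$th period, and put $Z(s)=\int_0^s\sigma\beta\sin Y$. Periodicity of $Y$ and the decay of the Gaussians give

$$Z(K)=2^{-\Lambda/4}\,\Gamma\sum_i\sigma_iN_i+O(e^{-\Lambda}),\qquad \Gamma=\int_{\mathbb R}e^{-s^2}\sin Y(m_1+s)\,ds\in[c,C].\tag{12}$$

*Upper bound.* The graph $y=\sigma\,(Y-Y(0))$, $z=Z-sZ(K)/K$ joins $x_O$ to $x_D$. On it, $\|(G,\rho)\|\le C(e^{-\Lambda}+|Z(K)|)$. By (11) and (12), $\vartheta=T^\star-K$ satisfies

$$\vartheta\le CK2^{-\Lambda/4}\ \text{ always},\qquad\vartheta\le CKe^{-2\Lambda}\ \text{ if a partition exists}.\tag{13}$$

*Lower bound.* Consider any global minimizer, with heading $a$. The first component of (2) gives

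$$\vartheta=\int_0^{T^\star}\Big(\tfrac12\|a-(1,0,0)\|^2+G^2/50\Big)dt .$$

Both $a$ and $G$ are $C$-Lipschitz along the route, so $\|a-(1,0,0)\|$ and $|G|$ are at most $C\vartheta^{1/3}$. The minimizer is therefore a graph over $s$, and

$$\|(G,\rho)\|_\infty\le C\vartheta^{1/3}.\tag{14}$$

In particular, $\big||\sin y|-\sin Y\big|\le C\vartheta^{1/6}$. Within each period, the set on which $\sin Y$ exceeds this bound is an interval, and $\sin y$ has a constant sign $\sigma_i$ there. Hence $\sin y=\sigma\sin Y+O(\vartheta^{1/6})$ throughout. Integrating $z'=\beta\sin y+\rho_2$ gives $|Z(K)|\le CK\vartheta^{1/6}$.

If no partition exists, (12) now yields $\vartheta\ge cK^{-6}2^{-3\Lambda/2}$. Let $\varepsilon=4^{-\Lambda}$, and recall that $K\le10\Lambda^2$. Then $\vartheta<\varepsilon$ for yes-instances and $\vartheta>3\varepsilon$ for no-instances.

*Conditioning.* By (11), (13), and (14), the second variation at the minimizer in a direction $(0,\varphi,\psi)$ equals

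$$Q=\int_0^K\Big(\tfrac1{25}\varphi^2\sin^2Y+(\varphi'+\varphi\chi'\tanh\chi)^2+\psi'^2\Big)ds,$$

up to an error of at most $2^{-c\Lambda}\|(\varphi,\psi)\|_{H^1}^2$.

Within distance $1$ of each $m_i$, the first term provides a point $\bar s$ with $\varphi(\bar s)^2\le CQ$. The second term is the square of $(\varphi\cosh\chi)'/\cosh\chi$. Since $\chi$ increases away from $m_i$, we have $\cosh\chi(s')\le C\cosh\chi(s)$ whenever $s$ lies in the $i$th period and $s'$ lies between $\bar s$ and $s$. Integration from $\bar s$ gives $\|\varphi\|_\infty^2\le CKQ$. Together with $\psi(0)=0$, this implies

$$\|(\varphi,\psi)\|_{H^1}^2\le CK^2Q .$$

Every normal variation is the normal projection of such a field. It has the same second variation, and its $H^1$-norm is larger by at most a constant factor. Thus (3) holds with $\kappa=CK^2$. Both $\kappa$ and $\log(1/\varepsilon)$ are polynomial in the input length. ◀

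▶ **Remark.** Omitting the coordinate $z$ and taking $\Lambda$ of order $n$ gives planar instances with $\kappa=n^{O(1)}$. They have $2^n$ routes at mutual Hausdorff distance at least $1$ whose flight times exceed the optimum by only $2^{-\Omega(n)}$. Refining all substantially different routes within an inverse polynomial tolerance of the optimum therefore takes exponential time. Algorithm 1 solves these instances in polynomial time.

## 5 Conclusion

For planar flight planning with a $\kappa$-conditioned global minimizer, path enumeration can be replaced by $O(\log(1/\varepsilon))$ rounds on graphs of size $\kappa^{O(1)}$. This holds for stationary and time-dependent winds, regardless of ties and of the conditioning of competing routes. The resulting polynomial time bound for efficiently analytic winds has no counterpart in three dimensions unless P = NP.

The exponents in our construction are large, and we make no claim of practical efficiency. The dependence on $\kappa$ is polynomial rather than logarithmic, and instances in which every global minimizer is degenerate are not covered.
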